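# The Aliasing Staircase: Exact Worst-Case Bias of SORF Signature Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured orthogonal random features (SORF) make signature kernels cheap in high dimension $d$, but they introduce a bias. The known bound on the normalized level-$m$ bias is of order $m\log d/d$ and is stated for data of diameter $R\lesssim(d/\log d)^{1/4}$, in units of the bandwidth. We determine the worst-case bias at all scales $R\ge1$. It is $\Theta(1/d)$, uniformly in $m$, for $R\le d/(2\sqrt{\log d})$, and this rate fails at twice that radius. When $R$ is proportional to $d$, the bias converges to the $m$-th power of an explicit step function with values $\dots,2^{-12},\frac1{32},\frac14,\frac12,\frac34,1$. Hence, at each level, it vanishes if and only if $R=o(d)$. The step heights come from Reed–Muller codes. We also bound the bias of the untruncated kernel for paths of bounded $p$-variation, $p<3$, independently of the number of time steps.

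## 1 Introduction

Signature kernels [7] compare time series through ordered products of increments. Random Fourier signature features [13] approximate them in time linear in the sequence length. For series with many channels, Yang et al. [15] replace the dense projection by SORF [16]. Their main theorem bounds the resulting level-$m$ bias, at unit bandwidth, by

$$\Big[\Big(1+\frac{C\log d}{d}\Big)^m-1\Big]\frac{\omega^m}{(m!)^2}\qquad\text{when }\max(R^2,R^4)\lesssim\frac d{\log d},\tag{1}$$

where $\omega$ is the product of the two path lengths. A sharp theory has to address two challenges.

**Challenge 1: Distances grow with the number of channels.** If every channel fluctuates on the scale of the bandwidth, then $R\approx\sqrt d$, which is outside the range of (1). At still larger distances Gaussian approximation fails, because SORF frequencies lie on a lattice and distant points can look identical. We show that this aliasing requires a randomly signed, rescaled copy of the input to have a nearly integral Walsh spectrum, and we compute the largest possible probability of that event.

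**Challenge 2: The bound deteriorates with depth and with sampling rate.** The bracket in (1) is unbounded in $m$, and $\omega$ diverges when a noisy signal is sampled more finely. We remove the dependence on $m$ with a relative Hessian bound. We remove the dependence on $\omega$ by writing the base-kernel bias as a pairing of smooth Hilbert-valued features.

**Contributions.**

- We prove the optimal rate $\Theta(1/d)$ at every level, on a range of $R$ that is optimal within a factor of two.
- Beyond that range, we identify the worst-case bias up to an additive $O(m^2/d)$, except in narrow windows below the jumps of the staircase.
- We extend the upper bound to untruncated kernels of rough paths.

## 2 Related Work

**Signature methods.** Tóth et al. [13] prove unbiasedness and uniform concentration for independent frequencies under a 1-variation bound. The closest result to ours is (1). We reuse the cosine-product formula from its proof in [15].

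**Random feature approximations.** Yu et al. [16] bound the SORF bias for the Gaussian kernel at displacement $z$ by $6|z|/\sqrt d$. For Haar matrices they obtain order $1/d$ at fixed $z$, and Demni and Kadri [5] give that mean in closed form. Fastfood [8] is unbiased and concentrates well [10], but gives up orthogonal rows. Our subject is SORF itself.

**Iterated Hadamard transforms.** Ben-Basat et al. [3] prove that a coordinate of two randomized Hadamard transforms is within $O(d^{-1/2})$ of Gaussian in Kolmogorov and Wasserstein distance. Like them, we average moments of the intermediate vector to avoid a logarithm. Zilca and Mendelson [17] obtain matching lower bounds from a basis vector. Aliasing along a coordinate axis reflects known congruences for the entry sum of a randomly signed Hadamard matrix [2]. Our extremal vectors are shorter, and are supported on subspaces of $\mathbb F_2^n$.

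**Proof techniques.** We use Lindeberg's replacement method, the random hashing of Fourier coefficients of Gopalan et al. [6], and local correction of polynomials [1]. The rank bound in Lemma 8 is a case of Wei's theorem on Reed–Muller codes [14], which we derive by a known shattering argument (see [12]). The estimates on iterated sums follow Young and Lyons [9]. Piatti et al. [11] study stability of signature kernels under random feature approximation for differentiable paths.

## 3 Preliminaries

### 3.1 Structured Fourier features

All lengths are measured in units of the bandwidth, so the base kernel is $k(z)=e^{-|z|^2/2}$. Let $d=2^n\ge2$, index coordinates by $\mathbb F_2^n$, and put $H_{jl}=d^{-1/2}(-1)^{j\cdot l}$. The SORF matrix is $\sqrt d\,HD_1HD_2HD_3$, with independent diagonal Rademacher matrices $D_1,D_2,D_3$.

The estimator $\tilde k(z)$ averages $\cos(w\cdot z)$ over any number of rows $w$ of such matrices. Set $\bar k=\mathbb E\tilde k$ and $h=\bar k-k$.

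**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm of a matrix, and $\log$ for the natural logarithm. Constants $c,C>0$ are absolute unless subscripted, and may change between lines.

### 3.2 Signature kernel bias

Let $x=(x_0,\dots,x_S)$ and $y=(y_0,\dots,y_T)$ be paths in $\mathbb R^d$. Put $\Delta x_i=x_i-x_{i-1}$, $V_x=\sum_i|\Delta x_i|$ and $\omega=V_xV_y$. For a function $g$, define

$$\delta^2_{ij}g=g(x_i-y_j)-g(x_{i-1}-y_j)-g(x_i-y_{j-1})+g(x_{i-1}-y_{j-1}).$$

The level-$m$ kernel $K^{(m)}$ is the sum of $\prod_t\delta^2_{i_tj_t}k$ over $i_1<\dots<i_m$ and $j_1<\dots<j_m$. The estimator $\tilde K^{(m)}$ of [15] uses an independent copy of $\tilde k$ in each factor. Its bias is therefore

$$B^{(m)}(x,y)=\sum_{\substack{i_1<\dots<i_m\\ j_1<\dots<j_m}}\Big(\prod_{t=1}^m\delta^2_{i_tj_t}\bar k-\prod_{t=1}^m\delta^2_{i_tj_t}k\Big).\tag{2}$$

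We study the best constant that can replace the bracket in (1):

$$\mathcal B_m(d,R)=\sup\Big\{\frac{(m!)^2}{\omega^m}|B^{(m)}(x,y)|\ :\ \omega>0,\ \max_{i,j}|x_i-y_j|\le R\Big\}.$$

## 4 Sharp SORF Signature Kernel Bias Bounds

### 4.1 The staircase

Define a nondecreasing function by $\alpha(0)=0$ and

$$\alpha(r)=\begin{cases}s\,2^{-s},&1/s\le r<2/s,\quad s=2,4,8,\dots,\\ 3/4,&1\le r<2,\\ 1,&r\ge2.\end{cases}$$

Put $\mathsf A(R)=\alpha\big((4R/(\pi d))^2\big)$ and $\mathsf A_+(R)=\mathsf A\big((1+d^{-1/3})R\big)$. The last six steps are:

| Step begins at $R/d\approx$ | 0.196 | 0.278 | 0.393 | 0.555 | 0.785 | 1.111 |
|---|---|---|---|---|---|---|
| $\mathsf A(R)$ | $2^{-12}$ | $1/32$ | $1/4$ | $1/2$ | $3/4$ | $1$ |

From the definition,

$$\alpha(r)\ge2^{-2/r}\quad(0<r<2),\qquad\alpha(r)\le(2/r)\,2^{-1/r}\quad(0<r<1).\tag{3}$$

**Lemma 1.** *For every $z\in\mathbb R^d$,*
$$\|\nabla^2h(z)\|\le\big(\mathsf A_+(|z|)+C/d\big)\big(1-\|\nabla^2k(z)\|\big).$$

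**Theorem 2.** *For all $d$, all $m\ge1$ and all $R\ge1$,*

$$\frac cd\le\mathcal B_m(d,R)\le\mathsf A_+(R)+\frac Cd,\tag{4}$$

$$\mathsf A(R)^m-\frac{Cm}d\le\mathcal B_m(d,R)\le\mathsf A_+(R)^m+\frac{Cm^2}d.\tag{5}$$

**Corollary 3.**

1. *If $1\le R\le d/(2\sqrt{\log d})$, then $c/d\le\mathcal B_m(d,R)\le C/d$ for every $m$.*
2. *For large $d$, $\mathcal B_1(d,d/\sqrt{\log d})\ge d^{-0.86}$.*
3. *Fix $m$ and let $d\to\infty$. Then $\mathcal B_m(d,R)\to0$ if and only if $R/d\to0$. If $(4R/(\pi d))^2$ tends to a continuity point $r$ of $\alpha$, then $\mathcal B_m(d,R)\to\alpha(r)^m$.*

Aliasing also occurs in small dimensions. For $d=16$ and $z=(2\pi,2\pi,0,\dots,0)$, the computation in Lemma 11 gives $\bar k(z)=1/2$ exactly, while $k(z)<10^{-17}$.

### 4.2 Rough paths

Write $x_{s,t}=x_t-x_s$ and $\mathbb X_{s,t}=\sum_{s<i<j\le t}\Delta x_i\otimes\Delta x_j$. The rough $p$-variation of $x$ is defined by

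$$[x]_p^p=\max_{\mathcal P}\sum_{[s,t]\in\mathcal P}\big(|x_{s,t}|^p+|\mathbb X_{s,t}|^{p/2}\big),$$

where $\mathcal P$ ranges over partitions of $[0,S]$ with integer endpoints. The range $2<p<3$ covers Brownian regularity.

**Theorem 4.** *Let $1\le p<3$ and $V\ge1$. If $[x]_p,[y]_p\le V$, then*
$$\sum_{m\ge1}|B^{(m)}(x,y)|\le C_{p,V}\Big(\mathsf A_+(|x_0-y_0|)+\frac1d\Big).$$
*The constant does not depend on $d$, $S$ or $T$.*

The tensor random projection used in [15] leaves the mean of each level unchanged [15, Appendix C.4]. Both theorems therefore also hold for the compressed estimator. All proofs are in Appendix A.

## 5 Conclusion

The worst-case bias of the SORF signature kernel has two sources. A fourth-moment mismatch contributes $\Theta(1/d)$ at every level. Lattice aliasing contributes an explicit staircase, which is negligible until distances reach order $d/\sqrt{\log d}$.

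**Limitations.** The absolute constants are not optimized, and the leading constant in $\Theta(1/d)$ is not identified. Within relative distance $d^{-1/3}$ below a jump, the two sides of (5) refer to different steps. The results concern the bias only.

## A Full Proofs

Section A.1 contains the supporting lemmas. Sections A.2–A.4 prove the results of Section 4.

**Conventions.** Let $\eta$ and $\zeta$ be the diagonals of $D_2$ and $D_3$, and let $U=HD_2HD_3$. Every SORF row has the law of $w=U^\top\xi$, where $\xi$ is an independent Rademacher vector. For $z\in\mathbb R^d$, put

$$\beta=Uz,\qquad\Phi(z)=\mathbb E_\xi\cos(\xi\cdot\beta)=\prod_j\cos\beta_j,\qquad F=\sum_j\sin^2\beta_j,\qquad\Psi(z)=\mathbb Ee^{-3F/16}.$$

Then $\bar k=\mathbb E\Phi$. Each of $\Phi,\bar k,k$ is the characteristic function of a law with identity covariance. Its gradient and Hessian therefore have norm at most $1$.

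### A.1 Supporting Lemmas

Fix $V\ge1$, and let $\mathbb B$ be the open ball of radius $V+1$ in $\mathbb C^d$. For a function $\mathcal G$ on $\mathbb B\times\mathbb B$, consider all factorizations

$$\mathcal G(u,v)=\int\phi(u)\psi(v)\,d\mu,\qquad\phi,\psi:\mathbb B\to L^2(\mu)\text{ holomorphic}.$$

Let $\|\mathcal G\|_*$ be the infimum of $\sup\|\phi\|_{L^2}\cdot\sup\|\psi\|_{L^2}$. It is subadditive by direct sums and submultiplicative by tensor products. For an entire function $g$, write $g_z(u,v)=g(z+u-v)$.

**Lemma 5.** *For every $z\in\mathbb R^d$:*

1. $\|\Phi_z\|_*\le C_Ve^{-3F/16}$ *and* $\|\nabla^2\Phi(z)\|\le4e^{-3F/16}$.
2. $\|k_z\|_*\le C_Ve^{-|z|^2/4}$.
3. $\|h_z\|_*\le C_Vd^{-1}(1+|z|)^4\Psi(z)^{1/4}$.

*Proof.* (1) For scalars,

$$\cos(t+u-v)=(\cos u,\,2\sin u)\,M(t)\binom{\cos v}{2\sin v},\qquad M(t)=\begin{pmatrix}\cos t&\frac12\sin t\\-\frac12\sin t&\frac14\cos t\end{pmatrix}.$$

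For real $t$, the matrix $M(t)-\frac38\cos t\,\mathrm{diag}(1,-1)$ is a scaled rotation of norm at most $5/8$. Hence $\|M(t)\|\le\frac58+\frac38|\cos t|\le1-\frac3{16}\sin^2t$.

Put $\chi(u)=\bigotimes_j(\cos(Uu)_j,2\sin(Uu)_j)$. Then $\Phi_z(u,v)=\chi(u)^\top\big(\bigotimes_jM(\beta_j)\big)\chi(v)$. The first bound follows from $|\cos t|^2+4|\sin t|^2\le e^{5|t|^2}$ for complex $t$. The second follows by differentiating in $u$ and $v$ at $0$, since $D\chi(0)$ is twice an isometry.

(2) Let $L$ consist of any set of rows of $U$, put $b=Lz$, and let $g$ be standard Gaussian. Then

$$k(L(z+u-v))=e^{-|b|^2/2}\,\mathbb E_g\big[e^{(\mathrm ig-b)\cdot Lu}\,e^{-(\mathrm ig-b)\cdot Lv}\big].$$

This has $*$-norm at most $C_Ve^{-|b|^2/2+2(V+1)|b|}\le C_Ve^{-|b|^2/4}$. Take $L=U$.

(3) Rademacher and Gaussian variables share their first three moments. Taylor's formula with integral remainder therefore gives

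$$\cos t-e^{-t^2/2}=t^4\int e^{\mathrm i\lambda t}\,d\nu(\lambda),$$

where $\nu$ is a fixed signed measure and $|\nu|$ has all exponential moments. Replace the cosines in $\Phi$ by Gaussians one at a time. This gives

$$\Phi_z-k_z=d^{-2}\sum_j(X_j-Y_j)^4\mathcal G_j,\qquad X_j=\sqrt d\,(U(z+u))_j,\quad Y_j=\sqrt d\,(Uv)_j.$$

Here $\mathcal G_j$ is the product of cosines in the coordinates before $j$, Gaussians in those after $j$, and the $\nu$-integral in coordinate $j$. The integral has $*$-norm at most $C_V$. Apply the arguments of (1) and (2) to the other two groups. It follows that $\mathcal G_j$ has a factorization with $\|\phi\|\le C_Ve^{-3F/16}$ and $\|\psi\|\le1$.

Expand $(X_j-Y_j)^4$. Attach the powers of $X_j$ to $\phi$ and those of $Y_j$ to $\psi$, and include the finitely many values of $U$ in the measure space. Given $D_3$, both $X_j$ and $Y_j$ are Rademacher sums, with coefficient norms $|z+u|$ and $|v|$. By Khintchine's inequality, the new right factors have norm at most $C_V$. By Cauchy–Schwarz, the new left factors have squared norm at most

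$$C_V\,\mathbb E\big[(1+|X_j|)^8e^{-3F/8}\big]\le C_V(1+|z|)^8\Psi(z)^{1/2}.$$

Sum over the $d$ values of $j$. □

**Lemma 6.** *If $|z|\le d^{2/3}$, then $\Psi(z)\le e^{-c|z|^2}+C/d$.*

*Proof.* We may assume that $d$ is large and $z\ne0$. Let $v=HD_3z$. By Hoeffding's inequality, $\|v\|_\infty^2\le4|z|^2\log d/d$ except with probability $2/d$. Fix such a $v$. Then $2|v_l|/\sqrt d\le1$, so

$$\mathbb E_\eta F=\frac d2\Big(1-\prod_l\cos\frac{2v_l}{\sqrt d}\Big)\ge\frac d2\big(1-e^{-2|z|^2/d}\big)\ge\frac13\min(|z|^2,d).$$

As a function of $\beta$, $F$ has gradient of norm at most $2|z|$ and Hessian of norm at most $2$. Flipping $\eta_l$ thus changes $F$ by an amount $\Delta_lF$ with $|\Delta_lF|\le2|v_l|\,|(H\nabla F)_l|+4v_l^2$. Therefore

$$\sum_l(\Delta_lF)^2\le64\|v\|_\infty^2|z|^2\le256|z|^4\log d/d.$$

A function on the cube with $\sum_l(\Delta_lF)^2\le\nu$ everywhere satisfies $\Pr[F<\mathbb EF-t]\le e^{-t^2/\nu}$ [4, Theorem 5.3]. Hence $F\ge\frac16\min(|z|^2,d)$ except with probability $\exp(-cd^{1/3}/\log d)$. □

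For larger distances we use the Walsh transform $\hat f(l)=\sum_af_a(-1)^{a\cdot l}$. Write $\zeta f$ for the entrywise product, and set

$$f=\frac{4z}{\pi d},\qquad r=|f|^2,\qquad G=\widehat{\zeta f},\qquad\text{so that}\quad\beta_j=\frac\pi4\sum_l(-1)^{j\cdot l}\eta_lG_l.\tag{6}$$

We have $\sum_lG_l^2=dr$ and $\mathbb EG_l^4\le3r^2$. Put $\tau=d^{-2/5}$ and $N=\{l:\operatorname{dist}(G_l,\mathbb Z)>\tau\}$.

Let $\mathcal R$ be the *resonance event* $\{F\le6\log d\}$. Outside $\mathcal R$ we have $e^{-3F/16}\le1/d$, and hence $\|\nabla^2\Phi(z)\|\le4/d$.

**Lemma 7.** *For large $d$ and every $\zeta$, $\Pr[\mathcal R\mid\zeta]\le1/(1+|N|)$. If some $G_l$ is farther than $\tau$ from $2\mathbb Z$, then also $\Pr[\mathcal R\mid\zeta]\le1/2$.*

*Proof.* If $\eta$ and $\eta'$ are both resonant, then $\sum_j\sin^2(\beta_j-\beta_j')\le24\log d$. We use $|\sin(\pi t/2)|\ge\operatorname{dist}(t,2\mathbb Z)$ and $48\log d/d\le\tau^2$.

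Suppose that $\eta$ and $\eta'$ differ only at $l$. Every difference $\beta_j-\beta'_j$ equals $\pm\frac\pi2G_l$, so $\operatorname{dist}(G_l,2\mathbb Z)\le\tau$. This proves the second claim.

Suppose that they differ exactly at $l$ and $l'$. Half of the differences equal $\pm\frac\pi2(G_l+G_{l'})$, and half equal $\pm\frac\pi2(G_l-G_{l'})$. Both $G_l\pm G_{l'}$ are then within $\tau$ of $2\mathbb Z$, so $l\notin N$.

Once the signs outside $N$ are fixed, the resonant patterns on $N$ are therefore at pairwise Hamming distance at least $3$. Their balls of radius one are disjoint, which proves the first claim. □

Call $\zeta$ *regular* if $\sum_{l\in N}G_l^2\ge dr/2$. For regular $\zeta$, Cauchy–Schwarz gives $1/|N|\le4\sum_lG_l^4/(dr)^2$. Consequently

$$\Pr[\mathcal R\text{ and }\zeta\text{ is regular}]\le12/d.\tag{7}$$

The next lemma produces the staircase.

**Lemma 8.** *If $g\ne0$ has dyadic rational entries, then*
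$$\tfrac12\Pr[\widehat{\zeta g}\in\mathbb Z^d]+\tfrac12\Pr[\widehat{\zeta g}\in2\mathbb Z^d]\le\alpha(|g|^2).$$

*Proof.* Put $\gamma_i=2^{i+1-2^i}$ for $i\ge0$. Let $u$ be an integer vector whose set $O\subseteq\mathbb F_2^n$ of odd positions is nonempty. We first prove:

(∗) If $\widehat{\zeta u}\equiv0\pmod{2^i}$ with positive probability, then $|u|^2\ge2^i$ and that probability is at most $\gamma_i$.

This is trivial for $i=0$. Let $i\ge1$, and change signs so that $\hat u\equiv0\pmod{2^i}$. For $J\subseteq\{1,\dots,n\}$, consider the monomial

$$a^J=\prod_{t\in J}a_t=2^{-|J|}\prod_{t\in J}\big(1-(-1)^{a_t}\big).$$

Expanding the product shows that $\sum_au_aa^J$ is even when $|J|<i$. Thus every polynomial over $\mathbb F_2$ of degree less than $i$ sums to zero over $O$.

Some monomial $a^J$ with $|J|=i$ differs on $O$ from every polynomial of lower degree. Otherwise repeated substitution would reduce every function on $O$ to degree less than $i$. This is impossible for the indicator of a point, whose sum is $1$.

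The projection of $O$ to $\mathbb F_2^J$ is surjective, since the indicator of a missed point would vanish on $O$ and have leading term $a^J$. Hence $|u|^2\ge|O|\ge2^i$. Moreover, the monomials $a^{J'}$ with $J'\subseteq J$ are linearly independent on $O$.

Now suppose that $\widehat{\zeta u}\equiv0\pmod{2^i}$, and let $I=\{a:\zeta_a=-1\}$. Then $\widehat{u1_I}\equiv0\pmod{2^{i-1}}$. As above, $\sum_{a\in O}1_I(a)a^{J'}$ is even for every $J'\subseteq J$ with $|J'|\le i-2$. These are $2^i-i-1$ independent linear conditions on the uniform vector $1_I$. This proves (∗).

We may assume $|g|^2<2$. Write $g=2^{-i}u$, where $u$ is integral and has an odd entry, so that $i\ge0$. By (∗), the two probabilities in the statement satisfy $P_1\le\gamma_i$ and $P_2\le\gamma_{i+1}$.

If $P_2=0<P_1$, then $|g|^2\ge2^{-i}$, and $\gamma_i/2\le\alpha(2^{-i})$.

If $P_2>0$, then $|g|^2\ge2^{1-i}$, so $i\ge1$. For $i=1$ we have $(\gamma_1+\gamma_2)/2=3/4=\alpha(1)$. For $i\ge2$ we have $(\gamma_i+\gamma_{i+1})/2\le\gamma_i\le\gamma_{i-1}/2=\alpha(2^{1-i})$. □

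We next pass from approximate to exact integrality.

**Lemma 9.** *Let $q=2^b\ge2$ satisfy $\tau\le1/(100q^2)$, and let $g$ be a point of $\frac1{2q}\mathbb Z^d$ nearest to $f$. For $\Lambda\in\{\mathbb Z,2\mathbb Z\}$, let $E_\Lambda$ be the set of $\zeta$ such that $\operatorname{dist}(G_l,\Lambda)>\tau$ for at most $d/(8q)$ indices $l$. If $\Pr[E_{\mathbb Z}]>3(3/4)^{q/72}$, then $|f-g|\le8\sqrt q\,\tau$, and $\widehat{\zeta g}\in\Lambda^d$ for every $\zeta\in E_\Lambda$.*

*Proof.* Put $\rho=f-g$, so that $|\rho_a|\le1/(4q)$. Call a number *aligned* if it is within $\tau$ of $\frac1q\mathbb Z$.

*Step 1: hashing.* Draw independent uniform $l_0,\dots,l_b\in\mathbb F_2^n$. For $u\in\mathbb F_2^b$, define the bucket $I_u=\{a:(a\cdot l_1,\dots,a\cdot l_b)=u\}$. Two distinct indices share a bucket with probability $1/q$. The bucket sums satisfy

$$Y_u:=\sum_{a\in I_u}(-1)^{a\cdot l_0}\zeta_af_a=\frac1q\sum_{\theta\in\mathbb F_2^b}(-1)^{\theta\cdot u}\,G_{l_0+\theta_1l_1+\dots+\theta_bl_b}.$$

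Each of the $q$ indices on the right is uniform. Hence, for fixed $\zeta\in E_{\mathbb Z}$, all bucket sums are simultaneously aligned with probability at least $7/8$.

*Step 2: one bucket.* Fix $l_0,\dots,l_b$, and suppose $\sum_{a\in I_u}\rho_a^2\ge25\tau^2$. We claim that $Y_u$ is aligned with probability at most $3/4$ over $\zeta$.

If some $a\in I_u$ has $|\rho_a|>\tau$, flipping $\zeta_a$ moves $Y_u$ by $\pm2\rho_a$ modulo $1/q$. At most one of the two values is aligned.

Otherwise choose $\lambda\in2\pi q\mathbb Z\cap[\frac1{2\tau},\frac1\tau]$. Since $\lambda g_a\in\pi\mathbb Z$,

$$|\mathbb E\cos\lambda Y_u|=\prod_{a\in I_u}\cos\lambda\rho_a\le e^{-25/8}<\tfrac18.$$

Alignment implies $\cos\lambda Y_u>1/2$. Its probability $P$ thus satisfies $P/2-(1-P)\le1/8$, which gives the claim.

*Step 3: few large errors.* Put $\mu_a=\min\{1,\rho_a^2/(20\tau)^2\}$. We show that $\sum_a\mu_a<q/8$. If not, scale the weights down to total $q/8$. Then

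$$\mathbb E\sum_u\mu(I_u)^2\le\frac q8+\frac q{64},$$

so $\sum_u\mu(I_u)^2\le9q/32$ with probability at least $1/2$. The buckets of weight at least $1/16$ carry total weight at least $q/16$. On this event, Cauchy–Schwarz shows that there are at least $q/72$ of them.

Step 2 applies to each of these buckets, and their sums are independent given $l_0,\dots,l_b$. Combining this with Step 1 gives $(\frac78-\frac12)\Pr[E_{\mathbb Z}]\le(3/4)^{q/72}$, a contradiction.

*Step 4: no large errors.* Fix $\zeta\in E_{\mathbb Z}$ and an index $a$ with $\mu_a=1$. With probability at least $7/8$, its bucket contains no other index of weight $1$.

Let $Z$ be the sum of $(-1)^{a'\cdot l_0}\zeta_{a'}\rho_{a'}$ over the indices $a'$ in that bucket with $\mu_{a'}<1$. Averaging over $l_0$ removes the cross terms, so $\mathbb EZ^2\le(20\tau)^2/8$ by Step 3. Thus $|Z|\le20\tau$ with probability at least $7/8$.

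Some draw satisfies both events and the event of Step 1. For that draw, $\pm\rho_a+Z$ is within $\tau$ of $\frac1{2q}\mathbb Z$, which forces $|\rho_a|\le21\tau$. Therefore $|\rho|^2\le(21\tau)^2\sum_a\mu_a\le64q\tau^2$.

*Step 5: exact integrality.* Let $\zeta\in E_\Lambda$ and $G^*=\widehat{\zeta g}$, which takes values in $\frac1{2q}\mathbb Z$. If $G_l$ is within $\tau$ of $\Lambda$ but $G_l^*\notin\Lambda$, then $|\widehat{\zeta\rho}(l)|\ge1/(4q)$. By Parseval, the fraction of such $l$ is at most $16q^2|\rho|^2\le1/(8q)$. So $G^*_l\notin\Lambda$ for at most a $1/(4q)$ fraction of all $l$.

A finite difference in any direction multiplies each Walsh coefficient by $0$ or $-2$. Every $(b+2)$-fold difference of $G^*$ therefore lies in $2\mathbb Z$. Take such a difference at an arbitrary point $l$, in independent uniform directions. The other $4q-1$ points involved are each uniform, so with positive probability all their values lie in $\Lambda$. Hence $G_l^*\in\Lambda$. □

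**Lemma 10.** *If $|z|\ge d^{2/3}$, then $\Pr[\mathcal R]\le\mathsf A_+(|z|)+C/d$.*

*Proof.* We may assume that $d$ is large and $r<2$. By Cauchy–Schwarz and Hoeffding's inequality,

$$\mathbb E\big[G_l^2\,1_{|G_l|>1/2}\big]\le\sqrt6\,r\,e^{-1/(16r)}.$$

By Markov's inequality, the indices with $|G_l|>1/2$ contribute at most $dr/4$ to $\sum_lG_l^2$, except with probability $10e^{-1/(16r)}$. Those with $|G_l|\le\tau$ contribute at most $d\tau^2\le dr/4$. All other indices lie in $N$. Thus $\zeta$ is irregular with probability at most $10e^{-1/(16r)}$. With (7), this settles the case $r\le1/(16\log d)$.

Otherwise fix $C_0$ with $(3/4)^{C_0/72}\le1/36$, and choose a power of two $q\in[C_0/r,2C_0/r)$. Then $q\le C\log d$, so $\tau\le1/(100q^2)$. Also $3(3/4)^{q/72}\le2^{-2/r}\le\alpha(r)$ by (3). By (7) and the first part of Lemma 7,

$$\Pr[\mathcal R,\ \zeta\notin E_{\mathbb Z}]\le\frac{12}d+10e^{-1/(16r)}\frac{8q}d\le\frac Cd.$$

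By the second part of Lemma 7,

$$\Pr[\mathcal R,\ \zeta\in E_{\mathbb Z}]\le\tfrac12\Pr[E_{\mathbb Z}]+\tfrac12\Pr[E_{2\mathbb Z}].$$

If $\Pr[E_{\mathbb Z}]\le\alpha(r)$, we are done. Otherwise Lemma 9 applies and gives $|g-f|\le8\sqrt q\,\tau\le d^{-1/3}|f|$. Lemmas 9 and 8 then bound the right side by $\alpha(|g|^2)\le\mathsf A_+(|z|)$. □

**Lemma 11.** *Let $d$ be large, and let $r\in\{2,1,\frac12,\frac14,\dots\}$ satisfy $r\ge1/(2\log_2d)$. Some $z$ with $|z|=\frac{\pi d}4\sqrt r$ satisfies $\|\nabla^2\bar k(z)+\alpha(r)I\|\le C/d$.*

*Proof.* Suppose that $d\ge8$ and $|G_l|=t\,1_\Gamma(l)$, where $t\in\{1,2\}$ and $\Gamma$ is an affine subspace of size at least $4$. We claim that

$$\mathbb E_\eta[-\nabla^2\Phi(z)]=(t/2)I.\tag{8}$$

Let $t=1$. For every $j$, an even number of $l\in\Gamma$ satisfy $j\cdot l=1$. By (6), $\beta_j-\beta_0\in\pi\mathbb Z$. Also $\beta_0\in\frac\pi2\mathbb Z$, and flipping one sign in $\Gamma$ changes $\beta_0$ by $\pm\pi/2$. So with probability $1/2$ all the cosines vanish, and $\Phi$ and $\nabla^2\Phi$ vanish at $z$.

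In the remaining case $\beta\in\pi\mathbb Z^d$. Then, for every $\xi$,

$$\xi\cdot\beta\equiv\sum_j\beta_j=\frac{\pi d}4\eta_0G_0\equiv0\pmod{2\pi}.$$

Hence $\Phi(z)=1$ and $-\nabla^2\Phi(z)=\mathbb E_\xi ww^\top=I$. For $t=2$ this case always occurs. This proves (8).

Let $Q$ be a subspace of $\mathbb F_2^n$ of size $s$. We choose $f$ as follows.

- For $r=1/s\le1/2$, take $f=\frac1s1_Q$. With probability $2s\,2^{-s}$, the restriction of $\zeta$ to $Q$ is plus or minus a character. Then $|G|$ is the indicator of a coset of $Q^\perp$, and (8) applies. Otherwise $G$ takes values in $\frac1s\mathbb Z\cap(-1,1)$. Since $1/s>\tau$, the set $N$ is then the support of $G$, and $\zeta$ is regular. By (7), these signings contribute at most $16/d$ in norm.
- For $r=1$, take $s=4$ and $f=\frac121_Q$. Half of the signings make $|G|$ twice the indicator of a coset. The other half give $|G|\equiv1$. By (8), $-\nabla^2\bar k(z)=\frac34I$.
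- For $r=2$, take $s=2$ and $f=1_Q$. Every signing satisfies (8) with $t=2$. □

### A.2 Proof of Lemma 1

We first show that

$$\|h_z\|_*\le\begin{cases}C_V/d,&|z|\le d^{2/3},\\ C_V\big(\mathsf A_+(|z|)+1/d\big),&|z|>d^{2/3}.\end{cases}\tag{9}$$

Let $|z|\le d^{2/3}$, and let $C_1$ be a large constant. If $|z|^2\le C_1\log d$, Lemma 6 shows that $(1+|z|)^4\Psi(z)^{1/4}$ is bounded, and Lemma 5(3) gives (9).

In all other cases, use the bound $\|h_z\|_*\le C_V(\Psi(z)+e^{-|z|^2/4})$ from Lemma 5(1) and (2). For $|z|\le d^{2/3}$, apply Lemma 6. For larger $|z|$, apply Lemma 10 and $\Psi(z)\le\Pr[\mathcal R]+1/d$.

Now take $V=1$. We have $\|\nabla^2k(z)\|=e^{-|z|^2/2}\max(1,|z|^2-1)$, so

$$1-\|\nabla^2k(z)\|\ge\tfrac14\min(1,|z|^2).$$

For $1\le|z|\le d^{2/3}$, Cauchy's estimates and (9) give $\|\nabla^2h(z)\|\le C/d$, as required.

For $|z|\le1$, (9) at the origin gives $|h|\le C/d$ on the complex ball of radius $2$. Hence $\|\nabla^2h\|\le C/d$ on the complex unit ball. The Hessian is even and vanishes at $0$, because $\mathbb Eww^\top=I$. The Schwarz lemma along complex lines gives $\|\nabla^2h(z)\|\le C|z|^2/d$.

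For $|z|\ge d^{2/3}$, Lemma 10 gives

$$\|\nabla^2\bar k(z)\|\le\Pr[\mathcal R]+\frac4d\le\mathsf A_+(|z|)+\frac Cd,\qquad\|\nabla^2k(z)\|\le\frac Cd.\tag{10}$$

Add these bounds and use $(1-\|\nabla^2k(z)\|)^{-1}\le1+C/d$. □

### A.3 Proof of Theorem 2 and Corollary 3

Discard steps of length zero. Put $\kappa_{ij}=\delta^2_{ij}k/(|\Delta x_i||\Delta y_j|)$, and define $\bar\kappa_{ij}$ from $\bar k$ in the same way.

Let $a,b$ be the unit directions of the two steps. Then $\kappa_{ij}$ is the average of $-a^\top\nabla^2k(u-v)b$ over points $u,v$ of the two segments, and similarly for $\bar\kappa_{ij}$. By convexity, $|u-v|\le R$. Lemma 1 therefore gives

$$|\kappa_{ij}|,|\bar\kappa_{ij}|\le1,\qquad|\bar\kappa_{ij}-\kappa_{ij}|\le\epsilon(1-|\kappa_{ij}|),\qquad\epsilon=\mathsf A_+(R)+C/d.$$

**Upper bound in (4).** For any $m$ such pairs,

$$\Big|\prod_t\bar\kappa_t-\prod_t\kappa_t\Big|\le\epsilon\sum_t(1-|\kappa_t|)\prod_{t'<t}|\kappa_{t'}|=\epsilon\Big(1-\prod_t|\kappa_t|\Big)\le\epsilon.$$

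Insert this in (2), and use $\sum_{i_1<\dots<i_m}\prod_t|\Delta x_{i_t}|\le V_x^m/m!$ and the same bound for $y$.

**Upper bound in (5).** We may assume $m\ge2$ and $V_x\ge V_y$. If the two polygonal curves are at distance at least $d^{2/3}$, then (10) bounds each difference of products by

$$\min\{1,\mathsf A_+(R)+C/d\}^m+C/d\le\mathsf A_+(R)^m+Cm/d.$$

Otherwise all distances between the curves are at most $d^{2/3}+2V_x$. If $V_x\le d^{2/3}$, then (4) at radius $3d^{2/3}$ and (3) bound the normalized bias by $C/d$.

If $V_x>d^{2/3}$, all distances are at most $3V_x$. Since $\alpha(r)\le C\sqrt r$, we have $|\bar\kappa_{ij}-\kappa_{ij}|\le CV_x/d$. Telescope (2) into $m$ sums, each with one factor $\delta^2h$ and with its other factors equal to $\delta^2k$ or $\delta^2\bar k$.

In each sum choose one of those other factors, and sum first over its index $i$, holding all remaining indices fixed. The index runs over an interval, so this inner sum telescopes. Because $k$ and $\bar k$ are 1-Lipschitz, its absolute value is at most $2|\Delta y_j|$. Therefore

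$$|B^{(m)}|\le m\cdot\frac{CV_x}d\cdot\frac{2V_x^{m-1}}{(m-1)!}\cdot\frac{V_y^m}{m!}\le\frac{Cm^2}d\,\frac{\omega^m}{(m!)^2}.$$

**Lower bounds.** Fix $|z|<R$ and a unit vector $a$. Put $\kappa=-a^\top\nabla^2k(z)a$ and $\bar\kappa=-a^\top\nabla^2\bar k(z)a$. Take $x_i=z+i\lambda a/S$ and $y_i=i\lambda a/S$ for $0\le i\le S$. As $\lambda\to0$,

$$B^{(m)}/\omega^m\to\binom Sm^2S^{-2m}(\bar\kappa^m-\kappa^m).$$

Letting $S\to\infty$ gives

$$\mathcal B_m(d,R)\ge|\bar\kappa^m-\kappa^m|.\tag{11}$$

By continuity, (11) also holds when $|z|=R$.

For (5), we may assume that $d$ is large and $\mathsf A(R)>1/d$. Since $s2^{-s}\le2^{-s/2}$ for $s=2,4,8,\dots$, the step containing $R$ begins at a value of $r$ covered by Lemma 11. At the corresponding $z$, we have $\bar\kappa=\mathsf A(R)+O(1/d)$ and $\kappa=O(1/d)$. The map $t\mapsto t^m$ is $m$-Lipschitz on $[-1,1]$, so (11) gives the claim.

For (4), take $z=ta$. We have

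$$\mathbb E(w\cdot a)^4=3-2\,\mathbb E\sum_j(Ua)_j^4\le3-2/d.$$

The Taylor series of the even function $h(ta)$ starts with $(\mathbb E(w\cdot a)^4-3)t^4/24$. By (9), its $i$-th coefficient is at most $C2^{-i}/d$ in absolute value. Hence, for an absolute $t_0\le1/2$ and $0<t\le t_0$,

$$\bar\kappa-\kappa\ge(t^2-Ct^4)/d\ge t^2/(2d).$$

Also $\kappa=(1-t^2)e^{-t^2/2}\ge1-\frac32t^2$. With $t=t_0/\sqrt m$ we get $\kappa^{m-1}\ge5/8$. Thus $\bar\kappa^m-\kappa^m\ge m\kappa^{m-1}t^2/(2d)\ge c/d$. □

**The corollary.** By (3), $\mathsf A_+(d/(2\sqrt{\log d}))\le d^{-\pi^2(\log2)/4+o(1)}=o(1/d)$. With (4), this gives part 1. Likewise $\mathsf A(d/\sqrt{\log d})\ge d^{-\pi^2(\log2)/8}$ for large $d$, and $\pi^2(\log2)/8<0.856$. With (5), this gives part 2. Part 3 follows from (5), since $\alpha(r)>0$ for $r>0$ and $\alpha(r)\to0$ as $r\to0$. □

### A.4 Proof of Theorem 4

In this section constants may depend on $p$ and $V$. Put $z=x_0-y_0$ and $\epsilon=\mathsf A_+(|z|)+1/d$. By Lemma 5 and (9), the functions $k_z$, $\bar k_z$ and $h_z/\epsilon$ have bounded $*$-norm. Choose factorizations with bounded factors, and let $\phi$ and $\psi$ be the direct sums of the left and right factors.

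By Cauchy's estimates, $\phi$ and $\psi$ have bounded first and second derivatives on the real ball of radius $V$. This ball contains all $x_i-x_0$ and $y_j-y_0$. Write $\phi_i=\phi(x_i-x_0)$, $D\phi_i=D\phi(x_i-x_0)$ and

$$\mathbf S^m_{s,t}(\phi)=\sum_{s<i_1<\dots<i_m\le t}\Delta\phi_{i_1}\otimes\dots\otimes\Delta\phi_{i_m}.$$

Define $\mathbf S^m(\psi)$ along $y$ in the same way. All tensor norms are Hilbert norms. Each of the $m$ telescoped sums in (2) is $\epsilon$ times a pairing of a component of $\mathbf S^m_{0,S}(\phi)$ with a component of $\mathbf S^m_{0,T}(\psi)$. Hence

$$|B^{(m)}|\le m\epsilon\,\|\mathbf S^m_{0,S}(\phi)\|\,\|\mathbf S^m_{0,T}(\psi)\|.$$

By symmetry, it suffices to bound $\mathcal N(0,S)$, where $\mathcal N(s,t)=\sum_{m\ge0}2^m\|\mathbf S^m_{s,t}(\phi)\|$ and $\mathbf S^0=1$.

Let $\varpi(s,t)$ be the $p$-th power of the rough $p$-variation of $x$ on $[s,t]$. It is superadditive and at most $V^p$. We use the sewing estimate: if $\|\Xi_{s,t}-\Xi_{s,u}-\Xi_{u,t}\|\le L\varpi(s,t)^{3/p}$ for all $s<u<t$, then

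$$\Big\|\Xi_{s,t}-\sum_{s<i\le t}\Xi_{i-1,i}\Big\|\le CL\,\varpi(s,t)^{3/p}.\tag{12}$$

To prove it, note that a partition of $[s,t]$ with $e$ interior points has one whose neighbors $s',t'$ satisfy $\varpi(s',t')\le2\varpi(s,t)/e$. Remove such points one at a time, and use $\sum_ee^{-3/p}<\infty$.

**Levels 1 and 2.** Clearly $\|\mathbf S^1_{s,t}\|\le C\varpi(s,t)^{1/p}$. Take $\Xi_{s,t}=\phi_s\otimes\phi_{s,t}+(D\phi_s)^{\otimes2}\mathbb X_{s,t}$, where $\phi_{s,t}=\phi_t-\phi_s$. Since $\mathbb X_{s,t}=\mathbb X_{s,u}+\mathbb X_{u,t}+x_{s,u}\otimes x_{u,t}$, the defect $\Xi_{s,t}-\Xi_{s,u}-\Xi_{u,t}$ equals

$$D\phi_sx_{s,u}\otimes D\phi_sx_{u,t}-\phi_{s,u}\otimes\phi_{u,t}+\big((D\phi_s)^{\otimes2}-(D\phi_u)^{\otimes2}\big)\mathbb X_{u,t}.$$

By Taylor's formula, this is $O(\varpi(s,t)^{3/p})$. Also $\sum_{s<i\le t}\Xi_{i-1,i}=\phi_s\otimes\phi_{s,t}+\mathbf S^2_{s,t}$. So (12) gives $\|\mathbf S^2_{s,t}\|\le C\varpi(s,t)^{2/p}$.

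**Higher levels.** Let $m\ge3$, and suppose $\|\mathbf S^j\|\le c_j\varpi^{j/p}$ for $1\le j<m$. The array $\mathbf S^m$ vanishes on single steps, and its defect is $\sum_{0<j<m}\mathbf S^j_{s,u}\otimes\mathbf S^{m-j}_{u,t}$. Apply (12) inside $[s,t]$ with $L=\varpi(s,t)^{(m-3)/p}\sum_jc_jc_{m-j}$. This permits $c_m=C\sum_{0<j<m}c_jc_{m-j}$, with $C$ independent of $m$. Solutions of this Catalan recursion grow at most exponentially, so $\|\mathbf S^m_{s,t}\|\le(C\varpi(s,t)^{1/p})^m$.

**Summation.** It follows that there is $\delta>0$ with $\mathcal N(s,t)\le2$ whenever $\varpi(s,t)\le\delta$. On a single step, $\mathcal N\le C$. Split $[0,S]$ alternately into maximal intervals with $\varpi\le\delta$ and single steps. Each such interval together with the next step has $\varpi>\delta$, so there are at most $2V^p/\delta+1$ pieces. Finally, the identity $\mathbf S^m_{s,t}=\sum_{j=0}^m\mathbf S^j_{s,u}\otimes\mathbf S^{m-j}_{u,t}$ makes $\mathcal N$ submultiplicative. Hence $\mathcal N(0,S)\le C$. □
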